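# Budget Complexity of Federated Learning with Crowdsourced Data Labeling: An Equivalence with Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning (FL) with crowdsourced data labeling, a server pays clients for labeling and computation that it cannot observe. Incentive mechanisms for this setting typically make honest work one equilibrium. We determine which tasks can be learned in *every* equilibrium with a polynomial budget, when the clients' costs, beliefs and side information are unknown to the server. For classification with a constant number of classes, a public feature distribution, and local and test sets of logarithmic size, these are exactly the tasks learnable from statistical queries (SQ). Every SQ algorithm yields an efficient mechanism that uses a single test sample. Conversely, every mechanism, however interactive, yields an SQ algorithm. For arbitrary tasks with $k$ samples per client and $m$ test samples, we characterize the optimal budget up to a polynomial by a dimension that depends on $k$ and $m$ only through $k+m$. As consequences, small two-layer networks need an exponential budget, and one extra sample can reduce the budget from exponential to linear. For smooth strongly convex losses and approximate equilibria, the optimal budget for accuracy $\varepsilon$ is $\Theta(\varepsilon^{-2})$, the square of the cost of honest labeling.

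## I. Introduction

Federated learning (FL) lets a server train a model on data that stay with many clients. When the clients must label these data by hand, the server depends on work that it cannot watch. A client can skip the labeling, process fewer samples than requested, or send an invented update.

Zhao, Gong and Mao [1] proposed to address this with payments based on a single test sample. They consider smooth strongly convex losses and known costs. They show that honest behavior is a Nash equilibrium when clients evaluate their payoffs through an upper bound on the training loss.

The purpose of such a mechanism is a model of guaranteed accuracy, and an honest equilibrium alone does not provide one. Clients can also settle on an equilibrium in which nobody works, because work is useless when nobody else does it. This leads to a basic question: *which learning tasks can a server solve with a moderate budget, whichever equilibrium the clients play?*

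There are three difficulties. First, an impossibility result must cover all mechanisms, including those that use many rounds, private messages and comparisons between clients. Second, a single test sample says almost nothing about whether the final model is good. Third, the server does not know what the clients already believe, so it does not know which predictions require work.

Our contributions are the following.

- **An equivalence with statistical queries.** We turn any algorithm in the statistical query (SQ) model of Kearns [2] into a mechanism with polynomial budget and one test sample (Theorem 3). For labeling tasks with a public feature distribution and small datasets, we prove the converse (Theorem 4). SQ lower bounds thus become unconditional lower bounds on payments.

- **A characterization for all tasks.** We define an *independence dimension* and show that it determines the optimal budget up to a polynomial, for all dataset sizes (Theorems 1 and 2). It depends only on the sum of the sizes of one local dataset and the test set. Each increment of this sum can save an exponential factor (Corollary 2).

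- **The optimal budget for strongly convex losses.** For the losses studied in [1], we show that a budget of order $\varepsilon^{-2}$ is necessary and sufficient for accuracy $\varepsilon$ in every approximate equilibrium (Theorem 5).

All our mechanisms allow private costs and partial participation, the two directions left open in [1].

Section II discusses earlier work and Section III gives the model. Section IV bounds from below the training loss under a limited budget. Section V presents the mechanisms and the two characterizations. Section VI treats strongly convex losses, and Section VII concludes.

## II. Related Work

**Incentive Mechanisms for Federated Learning.** Truthful mechanisms are known for regression with hidden effort [3], for data sharing [4], [5], and for FL with manipulated updates [6]–[9]. Contracts that delegate learning to an agent with a given learning curve are studied in [10], [11]. These works design mechanisms for given estimators, algorithms or families of deviations. To our knowledge, the tasks that can be learned with a polynomial budget have not been characterized before.

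**Effort and Data Elicitation.** Gao, Wright and Leyton-Brown [12] showed how cheap signals undermine peer prediction, and studied spot checks as a remedy. Later remedies include supervision hierarchies [13] and audits of cheap signals [14]. They rely on several parties examining the same item, which local datasets do not allow.

Our mechanisms descend from prediction markets, including markets for learning [15], [16] and the link between markets and no-regret algorithms [17]. Bets against a prior mean are known to be effective incentives for effort [18]. The closest characterization is that of Galanis and Mikhalishchev [19], who extend Ostrovsky [20]. They show that a market for a given security aggregates information unless, at some prior, traders agree on an uncertain value and nobody buys a signal. Our dimension is also defined through priors at which work stalls. It differs in that it governs all mechanisms, with explicit budgets and a finite horizon.

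**Statistical Queries.** The SQ model is known to capture learning under local privacy [21] and under limited communication [22]. We add learning under incentives to this list. Our converse uses two existing techniques: the combination of minimax duality and multiplicative weights from Feldman [23], and the reduction of multi-sample queries to single-sample queries from [24], [25]. Corollary 1 uses the orthogonal families of [26]. SQ algorithms can also be verified by interactive proofs [27], where the verifier needs more samples as the tolerance shrinks. Our server needs one.

## III. System Model and Problem Formulation

### A. FL with Crowdsourced Data Labeling

A *task* consists of a finite sample space $Z$ with $|Z|\ge2$, a family $\mathcal P$ of distributions on $Z$, a set $W$ of models, and a loss $f(w,z)$. We write $P[\phi]$ for the expectation of $\phi$ under $P$, and $\mathrm{TV}$ for total variation distance. The training loss and the excess loss are
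$$F_P(w)=P[f(w,\cdot)],\qquad \Delta_P(w)=F_P(w)-\min_{w'\in W}F_P(w').$$
Until Section VI, $W$ is finite and $f$ takes values in $[0,1]$. No bound depends on $|W|$. Accuracy parameters $\varepsilon$ lie in $(0,1]$.

**Data Labeling and Local Computation.** Each of $N$ clients has a dataset $D_i\sim P^k$, for an unknown $P\in\mathcal P$. The server has a test set $D_0\sim P^m$. Throughout, $k,m\ge1$ and
$$r=k+m.$$
Client $i$ learns one of her samples only by labeling and processing it, at cost $c_i\ge0$. She chooses privately and adaptively which samples to label. This covers both labeling effort and mini-batch size.

**Private Information.** Client $i$ knows $c_i$ and has side information $s_i$, such as a pretrained model or a random seed shared with other clients. An *environment* is any finitely supported joint distribution of $P$ and $(c_i,s_i)_{i\le N}$ in which at least $N/2$ clients always have $c_i\le1$. Given these variables, the datasets are drawn independently from $P$. The clients know the environment. The server knows only the task.

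### B. Incentive Mechanisms for FL

A *mechanism* specifies $N$ and a finite protocol in which the server exchanges public or private messages with the clients. The server may randomize, and a client may send any available message. At the end, the server outputs a model $w$ and pays rewards $R_i\ge0$. The mechanism has *budget* $B$ if $\sum_iR_i\le B$ always holds. It is *sealed* if, as in [1], the test set is used only after all messages have been exchanged.

A client's payoff is her reward minus her labeling costs. She can always secure a nonnegative payoff, so participation is individually rational.

**Definition 1.** A strategy profile is an *$\eta$-equilibrium* if no client can raise her ex ante expected payoff by more than $\eta$ by changing her own strategy.

**Definition 2.** A mechanism *guarantees accuracy $\varepsilon$* if $E[\Delta_P(w)]\le\varepsilon$ in every $\eta$-equilibrium of every environment. The *budget complexity* $B_{k,m}(\varepsilon)$ is the infimum of the budgets of such mechanisms.

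We treat two versions of these definitions together.

- *Exact equilibria:* $\eta=0$ and mechanisms are sealed. We set $\kappa=1$.
- *Approximate equilibria:* $0<\eta\le1$ and mechanisms are unrestricted. We set $\kappa=\eta$.

All mechanisms that we construct are sealed and work for $\eta=1$, so they serve both versions. Equilibria exist because the games are finite.

**Definition 3.** An *SQ algorithm* adaptively chooses functions $\phi:Z\to[0,1]$. For each one, it receives a value within a tolerance $\tau\le 1$ of $P[\phi]$. It has accuracy $\varepsilon$ if its output satisfies $E[\Delta_P(w)]\le\varepsilon$ for every $P\in\mathcal P$ and every rule for choosing valid answers. We let $\mathrm{SQ}(\varepsilon)$ be the least $q\ge1$ for which $q$ queries of tolerance $1/q$ suffice.

## IV. Training Loss Analysis under a Limited Budget

A *prior* is a finitely supported distribution $\pi$ on $\mathcal P$. Let $M_j=E_{P\sim\pi}P^j$ be the joint law of $j$ samples. Define
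$$\mathrm{gap}(\pi)=\min_{w\in W}E_\pi[\Delta_P(w)],\qquad \mathrm{dep}_r(\pi)=\min_Q\mathrm{TV}(M_r,Q^r),$$
where $Q$ ranges over all distributions on $Z$. The gap measures how much remains to be learned. The dependence measures how much $r$ samples say about each other.

**Definition 4.** The *independence dimension* of a task is
$$I_r(\varepsilon)=\sup\big(\{1\}\cup\{1/\mathrm{dep}_r(\pi):\mathrm{gap}(\pi)>\varepsilon\}\big).$$

**Lemma 1.** Under a prior $\pi$, a model computed from at most $r-1$ samples has expected excess loss at least $\mathrm{gap}(\pi)-2\,\mathrm{dep}_r(\pi)$.

**Theorem 1.** Let $\mathrm{dep}_r(\pi)\le\delta$, and consider the environment with $P\sim\pi$, unit costs and no side information. Every mechanism with $2B\delta\le\kappa$ has an $\eta$-equilibrium in which no sample is labeled and
$$E[\Delta_P(w)]\ge\mathrm{gap}(\pi)-2\delta.$$
Consequently,
$$B_{k,m}(\varepsilon)\ge\kappa\Big(\frac{I_r(2\varepsilon)}2-\frac1\varepsilon\Big).\tag{1}$$

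Both results are proved in Appendix A.

**Remark 1.** The bound holds for any number of clients, even if the server knows $\pi$. For $\eta>0$, the proof does not use the labeling cost. It therefore also applies when clients see their features for free.

**Corollary 1.** Consider binary classification with the 0–1 loss. Suppose that $W$ contains $J\ge2^{r+6}$ functions with values in $\{\pm1\}$ that are pairwise orthogonal under some feature distribution. Suppose also that $\mathcal P$ contains the $J$ corresponding distributions of labeled examples. Then
$$B_{k,m}(1/3)\ge\kappa\sqrt{J/2^{\,k+m}}.$$

The proof is in Appendix B.

Parities on $d$ bits give $J=2^d$, and each parity is computed by a two-layer ReLU network with $O(d)$ units. Such networks therefore need a budget of $\kappa2^{\Omega(d)}$ when $k+m\le d/2$. Parities of $\lfloor\log_2d\rfloor$ bits show that decision trees with $d$ leaves need a budget of $\kappa d^{\Omega(\log d)}$ when $k+m=O(\log d)$. Polynomially many honest labels suffice in both cases.

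**Remark 2.** An honest equilibrium can be exponentially cheaper than a guarantee. Take the uniform prior on parities with $d\ge2$, and $d+3$ clients with one sample each and unit costs. A client who reports $(x,y)$ receives 2 if $x=0$. Otherwise she receives 4 if her report agrees with a random parity consistent with the other reports, and 0 if it does not.

Suppose that the others are honest. Any report made without labeling earns 2 in expectation, and any false report earns at most 2. The other features span $\mathbb F_2^d$ with probability at least $3/4$, so honest work earns at least $2+2(3/4)^2>3$. Honesty is thus a Nash equilibrium at budget $O(d)$, in the same environment in which Corollary 1 forces an exponential budget.

## V. Incentive Mechanisms with Guaranteed Accuracy

### A. Sequential Scoring

Our three mechanisms share the following form.

**Definition 5.** A *sequential scoring mechanism* has $T$ rounds and $N=4T$ clients. In round $t$, the server uses the earlier reports to choose a finite report set and a score function $S_t(a,D_0)\in[-b_t,b_t]$, where $b_t$ is fixed in advance. It announces both to a uniformly random client who has not yet been called. She reports $a_t$, and after the last round she receives $b_t+S_t(a_t,D_0)$. Clients who are not called receive nothing.

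Such a mechanism is sealed and has budget $2\sum_tb_t$. Each round will have a *null report* with score zero. It will also have an *honest report* $h_t(D)$, a possibly randomized function of $j\le k$ labeled samples. Let
$$H_t=E_{D\sim P^j,\,D_0\sim P^m}\big[S_t(h_t(D),D_0)\big]$$
be the honest score. It is a function of $P$ and of the history before round $t$.

**Lemma 2.** In every $1$-equilibrium of every environment, there are random variables $\theta_t\in[1/3,1]$ such that
$$\sum_{t=1}^TE[S_t(a_t,D_0)]\ge\sum_{t=1}^TE[\theta_tH_t]-(j+4)T.\tag{2}$$

The proof is in Appendix C.

**Remark 3.** The proof uses one deviation per client: work honestly if her cost is at most 1, and send the null report otherwise. Our guarantees therefore hold whenever each client does nearly as well as under this simple rule. Clients need not compute posteriors or best responses. The proof is also unchanged if they see their own features for free.

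### B. A Universal Mechanism

The server will maintain a forecast $Q$ of its own unopened test set. The next lemma attaches a model and a bet to every forecast. Whenever the model is bad, an honest client profits from the bet. For a distribution $\rho$ on $W$, we write $\Delta_P(\rho)=E_{w\sim\rho}[\Delta_P(w)]$.

**Lemma 3.** Let $\Lambda=2(r-1)I_r(\varepsilon)<\infty$. For every distribution $Q$ on $Z^m$, there are a distribution $\rho_Q$ on $W$ and a function $\phi_Q:Z^k\times Z^m\to[0,1]$ such that, for all $P\in\mathcal P$,
$$\Delta_P(\rho_Q)\le\varepsilon+\Lambda\,E_{D\sim P^k}\big[(P^m-Q)[\phi_Q(D,\cdot)]\big].\tag{3}$$

The proof is in Appendix D.

**Definition 6 (Universal mechanism).** Set
$$K=m\ln|Z|,\quad T=\Big\lceil\frac{18\Lambda^2K}{\varepsilon^2}\Big\rceil,\quad\lambda=\frac{6(k+4)\Lambda}\varepsilon,\quad\alpha=\sqrt{\frac{8K}T}.$$
Let $Q_1$ be uniform on $Z^m$. In round $t$, the report $\psi_t$ is either the zero function or $\phi_{Q_t}(D,\cdot)$ for some $D\in Z^k$. The honest report uses the client's own dataset as $D$. The score and the update are
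$$S_t=\lambda\big(\psi_t(D_0)-Q_t[\psi_t]\big),\qquad Q_{t+1}\propto Q_te^{\alpha\psi_t},$$
with $b_t=\lambda$. The server finally draws $t$ uniformly from $\{1,\dots,T\}$ and outputs $w\sim\rho_{Q_t}$.

**Theorem 2.** The universal mechanism guarantees accuracy $4\varepsilon$. Hence, for every task and all $k,m\ge1$,
$$\kappa\Big(\frac{I_r(2\varepsilon)}2-\frac1\varepsilon\Big)\le B_{k,m}(\varepsilon)\le O\Big(\frac{r^5\,I_r(\varepsilon/4)^3\ln|Z|}{\varepsilon^3}\Big).$$

The proof is in Appendix E.

**Remark 4.** The update keeps the total score small, whatever the clients report. In equilibrium, honest work cannot score much more than the actual reports. By (3), the models attached to most forecasts must then be good. The server never needs to find out who worked.

**Remark 5.** Both bounds depend on $k$ and $m$ only through $k+m$. Up to a polynomial in the budget and a constant factor in the accuracy, every test sample after the first can be traded for one more sample per client, and conversely.

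The following corollary shows that each such sample matters. Its proof is also in Appendix E.

**Corollary 2.** Let $j\ge2$ and $2^d\ge24j^2$. Consider predicting, under the 0–1 loss, the value of an unknown polynomial of degree less than $j$ at a uniform point of the field $\mathbb F_{2^d}$. Then
$$B_{k,m}(1/3)\ge\kappa2^d/j^2\quad\text{if }k+m\le j,\qquad B_{k,m}(1/3)=O(j^5d)\quad\text{if }k+m=j+1.$$

### C. Equivalence with Statistical Queries

The universal mechanism need not be computationally efficient. For SQ algorithms there is a direct and efficient construction. Let $\xi$ denote the first test sample.

**Definition 7 (Query mechanism).** The server runs an SQ algorithm and answers each query $\phi$ by a phase of $n$ rounds, starting from $v_1=1/2$. In round $t$ of the phase, the client reports $a_t\in\{-1,0,1\}$. The score and the update are
$$S_t=t\,a_t\big(\phi(\xi)-v_t\big),\qquad v_{t+1}=\mathrm{clip}_{[0,1]}\Big(v_t+\frac{3a_t}{t+1}\Big),$$
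with $b_t=t$. The answer to the query is $v_{n+1}$. An honest client labels one sample $z$. She reports the sign of $\phi(z)-v_t$ with probability $|\phi(z)-v_t|$, and reports 0 otherwise.

**Theorem 3.** Suppose that an SQ algorithm has accuracy $\varepsilon$ with $q$ queries of tolerance $\tau$. With $n=\lceil39q/(\varepsilon\tau^2)\rceil$, the query mechanism guarantees accuracy $2\varepsilon$ with budget
$$qn(n+1)=O\big(q^3/(\varepsilon^2\tau^4)\big).$$
It uses the same single test sample for all queries.

The proof is in Appendix F.

Following [25], we call a task *$C$-flat* if there is a distribution $U$ with $P\le C\,U$ pointwise for all $P\in\mathcal P$. Classification with $C$ classes and a public feature distribution is $C$-flat, under any label noise: let $U$ pair a random feature with a uniform label. We can now state our main result.

**Theorem 4.** For every $C$-flat task with $C\ge2$, all $k,m\ge1$ and all $\varepsilon\le1/2$,
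$$\kappa\Big(\frac{\varepsilon\sqrt{\mathrm{SQ}(4\varepsilon)}}{2rC^r}-\frac1\varepsilon\Big)\le B_{k,m}(\varepsilon)\le O\Big(\frac{\mathrm{SQ}(\varepsilon/2)^7}{\varepsilon^2}\Big).$$
In particular, consider a family of tasks with size parameter $d$, constant $C$ and $\eta$, and $k+m=O(\log d)$. Its budget complexity is polynomial in $d$ and $1/\varepsilon$ if and only if its SQ complexity is.

The proof is in Appendix G.

**Remark 6.** The restrictions in the converse are needed. Parities have exponential SQ complexity [2] but are learnable to constant accuracy from $d+O(1)$ samples. By Lemma 1 and Theorem 2, a polynomial budget suffices for some $r=d+O(1)$. A factor exponential in $r$ is therefore unavoidable.

Flatness cannot be dropped either. For $j=2$, the task in Corollary 2 needs an exponential budget at $r=2$, so its SQ complexity is exponential by Theorem 3. Yet a linear budget suffices at $r=3$.

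## VI. Optimal Budget for Strongly Convex Losses

We now take $W\subseteq\mathbb R^d$ and a differentiable loss, under assumptions of the kind used in [1].

**Assumption 1.** Every $F_P$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$.

**Assumption 2.** For a known initial model $w_1$ and every $P\in\mathcal P$, the set $W$ contains $\{w:F_P(w)\le F_P(w_1)\}$. Moreover, $\|\nabla f(w,z)\|\le G$ on $W\times Z$.

**Definition 8 (Gradient mechanism).** In round $t$, the client reports a vector $g_t$ of norm at most $G$. The report set is any finite set of such vectors that contains $0$ and the honest reports $\nabla f(w_t,z)$, $z\in Z$. The score is
$$S_t=\frac{\mu t}{LG^2}\big\langle g_t,\nabla f(w_t,\xi)\big\rangle,$$
with $b_t=\mu t/L$. The server sets $w_{t+1}=w_t-3g_t/(\mu(t+1))$ if this point lies in $W$, and $w_{t+1}=w_1$ otherwise. It outputs $w_{T+1}$.

Alignment with a validation gradient is a known way to screen updates [28]. The next theorem shows that, used as a payment, it attains the optimal order of budget.

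**Theorem 5.**

(a) Under Assumptions 1 and 2, the gradient mechanism has budget $(\mu/L)T(T+1)$ and guarantees accuracy $20LG^2/(\mu^2T)$.

(b) Let $Z=\{\pm1\}$, $W=[-1,1]$ and $f(w,z)=(w-z)^2/2$, and let $\mathcal P$ consist of the distributions with mean in $[-1/2,1/2]$. For $\eta>0$ and $\varepsilon\le1/(64m)$,
$$B_{k,m}(\varepsilon)\ge\frac{\eta}{512\,k^2m\,\varepsilon^2}.$$

The proof is in Appendix H.

**Remark 7.** The task in (b) satisfies both assumptions with $w_1=0$, $L=\mu=1$ and $G=2$. For fixed $k$, $m$, $\eta>0$ and loss parameters, the worst-case budget is thus $\Theta(\varepsilon^{-2})$, whereas $\Theta(\varepsilon^{-1})$ honest labels suffice. The server needs about $1/\varepsilon$ clients. One label improves a client's prediction of the test set by only about $\varepsilon$, so each client must be offered about $1/\varepsilon$.

## VII. Conclusion and Future Work

We characterized, up to a polynomial, the budget that a server needs to learn from strategic clients in every equilibrium. For labeling tasks with a public feature distribution and small datasets, a polynomial budget buys exactly the power of statistical queries. For general tasks, the budget is governed by the dependence among $k+m$ samples.

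Several questions remain. The polynomial gaps in Theorems 2 and 4 are open, and the converse in Theorem 4 concerns query complexity rather than running time. The lower bound in Theorem 5 uses positive slack, so exact equilibria might permit a smaller budget. We also do not treat coalitions that share their rewards, or clients whose data distributions differ.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

Choose $Q$ with $\mathrm{TV}(M_r,Q^r)\le\delta$. Taking marginals gives $\mathrm{TV}(M_j,Q^j)\le\delta$ for all $j\le r$.

*Lemma 1.* Let $w$ be a randomized function of $j\le r-1$ samples $D$, and let $g(D,z)=E[f(w,z)\mid D]$. Then
$$E[F_P(w)]=M_{j+1}[g]\ge Q^{j+1}[g]-\delta\ge\min_{w'}Q[f(w',\cdot)]-\delta\ge\min_{w'}M_1[f(w',\cdot)]-2\delta.$$
Subtract $E_\pi[\min_{w'}F_P(w')]$ and take $\delta=\mathrm{dep}_r(\pi)$.

*Theorem 1.* Consider the restricted game in which labeling is forbidden. It is finite, so it has a Nash equilibrium $\sigma$.

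Fix a client $i$ and a deviation $\sigma_i'$ in the real game. Let $\sigma_i''$ run $\sigma_i'$ on a fake dataset drawn privately from $Q^k$. This strategy is available in the restricted game, so it earns no more than $\sigma_i$.

The other clients never look at their data. Hence there is one function $g:Z^k\times Z^m\to[0,B]$ such that client $i$'s expected reward is $M_r[g]$ under $\sigma_i'$ and $(Q^k\times M_m)[g]$ under $\sigma_i''$. By the triangle inequality,
$$\mathrm{TV}(M_r,Q^k\times M_m)\le2\delta.$$
The deviation therefore gains at most $2B\delta$. This settles the case $\eta>0$.

Now let the mechanism be sealed, and let $p$ be the probability that $\sigma_i'$ labels at least one sample. Until it does so, no move of any client depends on $(D_i,D_0)$. Thus $p$ does not depend on these datasets, and
$$g(D_i,D_0)=(1-p)g_0(D_0)+p\,g_1(D_i,D_0),$$
where $g_0$ and $g_1$ take values in $[0,B]$. The gain in reward is at most $2B\delta p\le p$, while the expected cost is at least $p$. So $\sigma$ is an exact equilibrium.

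Under $\sigma$, the output is a randomized function of $D_0$. Since $m\le r-1$, Lemma 1 gives the bound on the loss.

Finally, suppose that the mechanism guarantees accuracy $\varepsilon$ and that $\mathrm{gap}(\pi)>2\varepsilon$. By what we have shown, $\delta=\mathrm{dep}_r(\pi)$ must satisfy $\delta>\varepsilon/2$ or $2B\delta>\kappa$. Hence $I_r(2\varepsilon)\le2/\varepsilon+2B/\kappa$, which is (1). ∎

### B. Proof of Corollary 1

Let $\pi$ be uniform on the $J$ targets, and let $U$ pair the feature distribution with a uniform label. The distribution with target $h$ has density $1+yh(x)$ with respect to $U$. By orthogonality,
$$U^r\Big[\Big(\frac{dM_r}{dU^r}\Big)^2\Big]=\frac1{J^2}\sum_{h,h'}\big(1+E[h(x)h'(x)]\big)^r=1+\frac{2^r-1}J.$$
The Cauchy–Schwarz inequality gives $\mathrm{dep}_r(\pi)\le\delta:=\frac12\sqrt{2^r/J}\le1/16$.

By Bessel's inequality, any fixed classifier has average correlation at most $J^{-1/2}\le1/16$ with the targets. Thus $\mathrm{gap}(\pi)\ge15/32$, and $\mathrm{gap}(\pi)-2\delta\ge11/32>1/3$. By Theorem 1, accuracy $1/3$ requires $2B\delta>\kappa$. ∎

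### C. Proof of Lemma 2

Let $i_t$ be the client called in round $t$. Consider the deviation of client $i$ described in Remark 3. She sends no message before she is called. The deviation therefore leaves unchanged the joint law of $P$, the costs, the round of her call and the preceding history. Conditionally on all of these, $(D_i,D_0)$ has law $P^k\times P^m$.

Her expected base payment is the same under both strategies, and her equilibrium cost is nonnegative. The equilibrium condition thus gives
$$\sum_tE\big[\mathbf 1\{i_t=i\}S_t(a_t,D_0)\big]\ge\sum_tE\big[\mathbf 1\{i_t=i,\ c_i\le1\}(H_t-j)\big]-1.$$

Let $\theta_t$ be the fraction of clients with cost at most 1 among those not called before round $t$. Then
$$\theta_t\ge\frac{2T-(t-1)}{4T-(t-1)}\ge\frac13.$$
Given $P$, the costs and the past, $i_t$ is uniform among the uncalled clients. So $E[\mathbf 1\{c_{i_t}\le1\}H_t]=E[\theta_tH_t]$. Summing over the $4T$ clients yields (2). ∎

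### D. Proof of Lemma 3

Fix $Q$ and a prior $\pi$, and let $a=\mathrm{TV}(M_r,M_k\times Q)$. We first show that
$$\mathrm{dep}_r(\pi)\le2(r-1)a.\tag{4}$$

Taking marginals gives $\mathrm{TV}(M_m,Q)\le a$, and hence $\mathrm{TV}(M_r,M_k\times M_m)\le2a$. Now keep $j$ coordinates of the larger block and one coordinate of the other. Since the samples are exchangeable,
$$\mathrm{TV}(M_{j+1},M_j\times M_1)\le2a\qquad\text{for }1\le j\le\max(k,m).$$
By induction, $\mathrm{TV}(M_j,M_1^j)\le2a(j-1)$ in this range. Therefore
$$\mathrm{TV}(M_r,M_1^r)\le2a+2a(k-1)+2a(m-1)=2(r-1)a,$$
which proves (4).

Since $\mathrm{gap}(\pi)\le1$, Definition 4 and (4) imply
$$\mathrm{gap}(\pi)\le\varepsilon+I_r(\varepsilon)\,\mathrm{dep}_r(\pi)\le\varepsilon+\Lambda a.$$
For a distribution $\rho$ on $W$ and a function $\phi:Z^r\to[0,1]$, define
$$\Phi(\pi;\rho,\phi)=E_\pi[\Delta_P(\rho)]-\Lambda\,(M_r-M_k\times Q)[\phi].$$
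For every prior, $\min_{\rho,\phi}\Phi=\mathrm{gap}(\pi)-\Lambda a\le\varepsilon$.

The pairs $(\rho,\phi)$ form a compact convex set. The function $\Phi$ is affine in $(\rho,\phi)$ and in $\pi$, and it depends on $\pi$ through finitely many expectations. By the minimax theorem [29], $\min_{\rho,\phi}\sup_\pi\Phi=\sup_\pi\min_{\rho,\phi}\Phi$. So one pair $(\rho_Q,\phi_Q)$ satisfies $\Phi\le\varepsilon$ for all priors. Taking point masses gives (3). ∎

### E. Proofs of Theorem 2 and Corollary 2

We recall the multiplicative weights bound [30]. Let each $\psi_t$ take values in $[0,1]$, and let $Q_{t+1}\propto Q_te^{\alpha\psi_t}$ with $\alpha=\sqrt{8K/T}$. Let $V$ be a distribution with $\mathrm{KL}(V\|Q_1)\le K$. By Hoeffding's lemma,
$$\mathrm{KL}(V\|Q_t)-\mathrm{KL}(V\|Q_{t+1})=\alpha V[\psi_t]-\ln Q_t[e^{\alpha\psi_t}]\ge\alpha(V-Q_t)[\psi_t]-\alpha^2/8.$$
Summing over $t$ gives, for every sequence $(\psi_t)$,
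$$\sum_{t=1}^T(V-Q_t)[\psi_t]\le\sqrt{KT/2}.\tag{5}$$

*Theorem 2.* Apply (5) with $V$ the point mass at $D_0$. The total score is then at most $\lambda\sqrt{KT/2}$. By (3) and $\theta_t\in[1/3,1]$,
$$\theta_tH_t\ge\frac{\lambda\theta_t}\Lambda\big(\Delta_P(\rho_{Q_t})-\varepsilon\big)\ge\frac\lambda\Lambda\Big(\frac{\Delta_P(\rho_{Q_t})}3-\varepsilon\Big).$$
Lemma 2 with $j=k$ now gives
$$\frac1T\sum_tE[\Delta_P(\rho_{Q_t})]\le3\varepsilon+3\Lambda\sqrt{\frac K{2T}}+\frac{3\Lambda(k+4)}\lambda\le4\varepsilon.$$
The budget is $2\lambda T=O(km\Lambda^3\varepsilon^{-3}\ln|Z|)$. Replacing $\varepsilon$ by $\varepsilon/4$ gives the upper bound. The lower bound is (1). ∎

*Corollary 2.* Let $r\le j$ and take the uniform prior on the polynomials. Their values at $r$ distinct points are independent and uniform. So $\mathrm{dep}_r(\pi)$ is at most the probability of a repeated point, which is at most $\delta=j^22^{-d-1}$. Also $\mathrm{gap}(\pi)=1-2^{-d}>1/3+2\delta$. Theorem 1 gives the first claim.

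Let $r=j+1$. Interpolation from $j$ samples has expected excess loss at most $j^22^{-d}\le1/24$. By Lemma 1, every prior satisfies $\mathrm{gap}(\pi)\le1/24+2\,\mathrm{dep}_r(\pi)$. Thus $I_r(1/12)\le48$, and Theorem 2 with $|Z|=4^d$ gives the second claim. ∎

### F. Proof of Theorem 3

In a phase with query $\phi$, let $p=P[\phi]$, $e_t=(p-v_t)^2$ and $A_t=a_t(p-v_t)$. Clipping does not increase the distance to $p$, so
$$e_{t+1}\le e_t-\frac{6A_t}{t+1}+\frac9{(t+1)^2}.$$
Multiplying by $t(t+1)$, a standard device for strongly convex problems, gives
$$t(t+1)e_{t+1}\le(t-1)t\,e_t+6t(e_t/3-A_t)+9.$$
Summing over the phase, we obtain
$$n(n+1)e_{n+1}\le6\sum_{t=1}^nt(e_t/3-A_t)+9n.\tag{6}$$

Given $P$, the sample $\xi$ is independent of all queries and reports. Hence $E[S_t]=E[tA_t]$. An honest report has mean $p-v_t$, so $H_t=te_t\ge0$. Lemma 2 with $j=1$ and $T=qn$ gives
$$\sum_{\text{phases}}\sum_{t=1}^nE[t(e_t/3-A_t)]\le5qn.$$
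Together with (6), this yields $\sum_{\text{phases}}E[e_{n+1}]\le39q/n$. By Markov's inequality and a union bound, some answer is off by more than $\tau$ with probability at most $39q/(n\tau^2)\le\varepsilon$.

Couple this run with one in which each invalid answer is replaced by the exact expectation. The corrected run receives only valid answers, so its expected excess loss is at most $\varepsilon$. The two runs differ with probability at most $\varepsilon$, and $\Delta_P\le1$. The accuracy is therefore at most $2\varepsilon$. The budget is $2q\sum_{t\le n}t=qn(n+1)$. ∎

### G. Proof of Theorem 4

The upper bound is Theorem 3 at accuracy $\varepsilon/2$, with $q=1/\tau=\mathrm{SQ}(\varepsilon/2)$. For the lower bound, we show that for every $\varepsilon\le1$,
$$\mathrm{SQ}(2\varepsilon)\le3\big(rC^rI_r(\varepsilon)/\varepsilon\big)^2.\tag{7}$$

Since $I_r$ depends only on $r$, we may apply Lemma 3 with $(r-1,1)$ in place of $(k,m)$. Let $\Gamma=\Lambda C^{r-1}\ge4$. Flatness gives $P^{r-1}\le C^{r-1}U^{r-1}$. So, for every distribution $Q$ on $Z$, (3) implies
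$$\Delta_P(\rho_Q)\le\varepsilon+\Gamma\,E_{D\sim U^{r-1}}\big|(P-Q)[\phi_Q(D,\cdot)]\big|.\tag{8}$$

Set $q=\lceil2\Gamma^2\varepsilon^{-2}\ln C\rceil$ and $\tau=1/q\le\varepsilon/(4\Gamma)$. The SQ algorithm starts from $Q_1=U$ and repeats the following steps for $t=1,\dots,q$.

1. Draw a fresh $D\sim U^{r-1}$ and query $\chi_t=\phi_{Q_t}(D,\cdot)$.
2. Set $\psi_t=\chi_t$ if the answer is at least $Q_t[\chi_t]$, and $\psi_t=1-\chi_t$ otherwise.
3. Update $Q_{t+1}\propto Q_te^{\alpha\psi_t}$, with $\alpha=\sqrt{8(\ln C)/q}$.

It outputs $w\sim\rho_{Q_t}$ for a uniformly random $t$.

Step 2 can choose the wrong sign only if $|(P-Q_t)[\chi_t]|\le\tau$. Therefore
$$|(P-Q_t)[\chi_t]|\le(P-Q_t)[\psi_t]+2\tau.$$
Flatness also gives $\mathrm{KL}(P\|U)\le\ln C$. Averaging (8) over $t$ and applying (5) with $V=P$, we get
$$E[\Delta_P(w)]\le\varepsilon+\Gamma\Big(\sqrt{\frac{\ln C}{2q}}+2\tau\Big)\le2\varepsilon.$$
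Since $\Gamma\le2rC^{r-1}I_r(\varepsilon)$ and $\ln C\le C^2/4$, the value of $q$ is at most the right side of (7).

Applying (7) at $2\varepsilon$ gives $I_r(2\varepsilon)\ge\varepsilon\sqrt{\mathrm{SQ}(4\varepsilon)}/(rC^r)$. Substituting this into (1) completes the proof. ∎

### H. Proof of Theorem 5

*Part (a).* Let $e_t=\Delta_P(w_t)$ and $A_t=\langle g_t,\nabla F_P(w_t)\rangle$. By Assumption 2, replacing a point outside $W$ by $w_1$ lowers the loss. Smoothness therefore gives
$$e_{t+1}\le e_t-\frac{3A_t}{\mu(t+1)}+\frac{9LG^2}{2\mu^2(t+1)^2}.$$
Multiplying by $t(t+1)$ and summing, we obtain
$$T(T+1)e_{T+1}\le\frac3\mu\sum_tt\Big(\frac{2\mu e_t}3-A_t\Big)+\frac{9LG^2T}{2\mu^2}.$$

Given $P$, the sample $\xi$ is independent of $(w_t,g_t)$, so $E[S_t]=\frac{\mu t}{LG^2}E[A_t]$. By strong convexity,
$$H_t=\frac{\mu t}{LG^2}\|\nabla F_P(w_t)\|^2\ge\frac{\mu t}{LG^2}\cdot2\mu e_t.$$
Lemma 2 with $j=1$ gives $\sum_tt\,E[2\mu e_t/3-A_t]\le5TLG^2/\mu$. Hence
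$$E[e_{T+1}]\le\frac{(15+9/2)LG^2}{\mu^2(T+1)}\le\frac{20LG^2}{\mu^2T}.$$
The budget is $2\sum_t\mu t/L=(\mu/L)T(T+1)$.

*Part (b).* Let $\beta=2\sqrt\varepsilon\le1/4$, and let $\pi$ be uniform on the two distributions $P_\pm$ with means $\pm\beta$. For a dataset $D$ of size $n$, define $a(D)$ by
$$P_\pm^n(D)=M_n(D)\,(1\pm a(D)).$$
Fix a mechanism with $N$ clients and budget $B$ that guarantees accuracy $\varepsilon$.

We first bound $N$. The least expected excess loss achievable from $n$ samples is $\frac{\beta^2}2(1-E[a(D)^2])$. We have $\mathrm{KL}(P_+\|P_-)=2\beta\,\mathrm{artanh}\,\beta\le8\beta^2/3$. By Pinsker's inequality,
$$E[a(D)^2]\le E|a(D)|=\mathrm{TV}(P_+^n,P_-^n)\le\beta\sqrt{4n/3}.$$
For $n\le1/(32\varepsilon)$, this is less than $1/2$, so the loss exceeds $\varepsilon$. Without side information, the output is a randomized function of $Nk+m$ samples. Thus $Nk+m>1/(32\varepsilon)$, which gives
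$$N>\frac1{64k\varepsilon}.\tag{9}$$

Next, $|a(D)|\le\tanh(n\,\mathrm{artanh}\,\beta)\le n\beta$. It follows that
$$M_r(D,D_0)=M_k(D)M_m(D_0)\big(1+a(D)a(D_0)\big)\le(1+4km\varepsilon)M_k(D)M_m(D_0).\tag{10}$$

As in Appendix A, let $\sigma$ be a Nash equilibrium of the game with prior $\pi$, no side information and labeling forbidden. This game does not depend on the costs. Let $u_i$ be client $i$'s expected reward under $\sigma$. At least $N/2$ clients have $u_i\le2B/N$. Give these clients cost 1 and all others cost $B+1$. This is a valid environment.

Compare any deviation of client $i$ with the same strategy run on a fake dataset drawn from $M_k$. The latter earns at most $u_i$. The two strategies can be coupled to agree until the first sample is labeled, so a client with cost $B+1$ gains nothing. For a client with cost 1, the expected rewards of the two strategies are $M_r[g]$ and $(M_k\times M_m)[g]$ for the same function $g\ge0$. By (10), she gains at most
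$$4km\varepsilon\,u_i\le8km\varepsilon B/N.$$

Under $\sigma$, the output depends on only $m\le1/(32\varepsilon)$ samples, so its expected excess loss exceeds $\varepsilon$. Hence $\sigma$ is not an $\eta$-equilibrium, and $8km\varepsilon B/N>\eta$. Together with (9), this proves the claim. ∎
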